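\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Maximum principle for discrete-time control systems driven by fractional noises and the critical discount on an infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the first-order maximum principle for discrete-time systems with differentiable Lipschitz coefficients, driven by fractional noise with Hurst parameter $H$. The cost is $\E\sum_{n\ge0}w_nl(n,X_n,u_n)$, where the weights are summable and $l_x$ has growth of order $r-1\ge0$. We prove that the principle holds for all such systems if and only if $w_n^{1/n}=o(n^{-r(H-1/2)^+})$. For $H>1/2$ and a given Lipschitz constant of the noise coefficient, we also find the critical constant; the case of equality is left open. Thus no geometric discount guarantees the principle when $H>1/2$, whereas a sufficiently strong one, depending on the Lipschitz constants, does when $H\le1/2$. If the coefficients are deterministic, the noise is uniformly non-degenerate along the optimal pair, and this pair has slightly higher integrability, then the principle holds for all summable weights and all $H$. The results are applied to linear quadratic control.
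\end{abstract}

\section{Introduction}

The stochastic maximum principle (SMP) describes optimal controls through an adjoint backward equation. In continuous time it goes back to Kushner \cite{Ku} and Bismut \cite{Bi78}. Peng \cite{Pe} treated non-convex control domains with controlled diffusion, and Pardoux and Peng \cite{PP} founded the theory of nonlinear backward equations. For systems driven by fractional Brownian motion, see Han, Hu and Song \cite{HHS}.

In discrete time the adjoint equation is a backward stochastic difference equation (BS$\Delta$E), see Lin and Zhang \cite{LZ}. For martingale noises, Ji and Zhang \cite{JZ} and Chen and Zhang \cite{CZ} treat infinite horizons with the geometric discount $\ee^{-\lambda n}$. Han and Li \cite{HL24} proved the SMP for fractional noises, with a finite horizon and a convex control domain. Their theorem has since been carried over to neural networks \cite{HX}, recursive games \cite{HLW} and mean-field systems \cite{HL26}. The work closest to ours is their infinite horizon paper \cite{HL25}. It uses the discount $\ee^{-\lambda n^\gamma}$, $\gamma>1$, for every Hurst parameter, because its estimates do not reach $\gamma=1$. This leaves the question of how much discounting the SMP really needs.

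We answer this question for additive costs. (The recursive costs allowed in \cite{HL25} are not considered here.) Let $B^H$ be an $m$-dimensional fractional Brownian motion with $H\in(0,1)$, and let $\xi_n=B^H(n+1)-B^H(n)$. The state equation is
\begin{equation}\label{state}
X_{n+1}=X_n+b(n,X_n,u_n)+\sigma(n,X_n,u_n)\xi_n,\qquad n\ge0,
\end{equation}
with $X_0$ given, and the cost to be minimized is
\begin{equation}\label{cost}
J(u)=\E\sum_{n=0}^\infty w_n\,l(n,X_n,u_n),\qquad w_0=1,\quad w_n\ge0,\quad \sum_nw_n<\infty .
\end{equation}
The coefficients are differentiable, $b$ and $\sigma$ are Lipschitz, and $l_x$ has growth of order $r-1$ for some $r\ge1$. We write $L$ for the Lipschitz constant of $\sigma$ in $x$. The control domain is an arbitrary set, and the SMP is a variational inequality on its tangent cone. The problem of \cite{HL24} corresponds to $r=2$ and finitely supported weights.

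Put
\begin{equation}\label{theta}
h=\Big(H-\frac12\Big)^+,\qquad \theta=\limsup_{n\to\infty}\,n^h\,w_n^{1/(rn)}\in[0,\infty],
\end{equation}
and, for $H>1/2$,
\begin{equation}\label{cH}
c_H=\inf\Big\{H(2H-1)\int_0^1\!\!\int_0^1\frac{\ee^{\psi(s)+\psi(t)}}{|s-t|^{2-2H}}\,ds\,dt:\ \psi\in L^\infty(0,1),\ \int_0^1\psi=0\Big\}.
\end{equation}
Jensen's inequality and the choice $\psi=0$ give $H(2H-1)\le c_H\le1$. We prove the following.
\begin{enumerate}
\item The SMP holds for all systems of the above type if and only if $\theta=0$. For $H>1/2$ and fixed $L$, it holds if
\[
\theta L\sqrt{rc_H/\ee}<1,
\]
and it fails for some smooth system if the left side exceeds $1$. For $H\le1/2$, a geometric discount suffices if it is strong enough relative to the Lipschitz constants (Corollary \ref{cor:main}).
\item The failure requires no transversality condition. In the counterexample the adjoint equation has exactly one solution, and even the abnormal form of the SMP is false (Theorem \ref{thm:fail}).
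\item Suppose that the coefficients are deterministic, that $\sigma\sigma^\top$ is uniformly positive definite along the optimal pair, and that this pair satisfies the moment condition (H4.2). Then the SMP holds whatever the value of $\theta$ (Theorem \ref{thm:ell}).
\end{enumerate}
For costs of quadratic growth and $H>1/2$, the critical discount is therefore $(n!)^{1-2H}$ times a geometric factor, which we identify. The weights in \cite{HL24} and \cite{HL25} have $\theta=0$.

\begin{remark}
For $H>1/2$ we do not decide the case $\theta L\sqrt{rc_H/\ee}=1$. For $H\le1/2$ we show that the critical scale is geometric, but our two bounds on the critical ratio do not match.
\end{remark}

The first difficulty is to estimate products of $n$ dependent factors $K+L|\xi_k|$. H\"older's inequality bounds their $L^r$ norm by $(Cn^{1/2})^n$ for every $H$. We show that the true exponent is $h$, and we obtain the constant for $H>1/2$ from a diagonal scaling of the covariance matrix. The second difficulty is that, without strong discounting, these estimates no longer give convergence of the series for the adjoint process. In the non-degenerate case we define this process by a likelihood ratio formula, and deduce the adjoint equation from optimality.

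Section 2 contains the moment asymptotics and the solvability of the BS$\Delta$E. In Section 3 we prove the SMP and the sharpness of the discount condition. Section 4 deals with non-degenerate systems, and Section 5 with the linear quadratic case.

\section{Fractional noises and backward stochastic difference equations}

Let $\F_0$ be independent of $B^H$, and let $\F_n=\F_0\vee\sigma(\xi_0,\dots,\xi_{n-1})$. Without loss of generality $\Omega=\Omega_0\times(\R^m)^{\mathbb N}$, where $\F_0$ comes from the first factor and the $\xi_n$ are the remaining coordinates. We write $\E_n$ for integration against the Gaussian conditional law of $(\xi_j)_{j\ge n}$ given $\F_n$, and use $\E_nY$ whenever $\E_n|Y|<\infty$ a.s. For matrices, $|M|$ is the operator norm and $\ip{M}{M'}=\operatorname{tr}(M^\top M')$. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$. The letter $C$ denotes deterministic constants that may change from line to line.

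The components $\xi^1,\dots,\xi^m$ are independent stationary Gaussian sequences with covariance
\[
\rho(k)=\tfrac12\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big),\qquad \sum_{0\le j,k<n}\rho(j-k)=n^{2H}.
\]
We begin with their linear structure. Part (i) below is an instance of Kolmogorov's criterion for minimal sequences \cite{Ko}, and (ii) is the innovation representation used in \cite{HL24}.

\begin{lemma}\label{lem:noise}
(i) There are random vectors $S_n$, with components in the Gaussian space of the noise, such that $\E[S_n\xi_k^\top]=\mathbf 1_{\{n=k\}}I$ for all $n,k\ge0$ and $\sup_n\|S_n\|_2<\infty$.

(ii) We have $\xi_n=\mu_n+\beta_n\eta_n$, where $\mu_n=\E_n\xi_n$, the vector $\eta_n$ is standard Gaussian, and the $\beta_n$ are constants with $\inf_n\beta_n>0$. The pair $(S_n,\eta_n)$ is independent of $\F_n$, and $\E[S_n\eta_n^\top]=\beta_n^{-1}I$.

(iii) Let $\mathcal G=\F_0\vee\sigma(\xi_k:k\ne n,n+1)$. Given $\mathcal G$, the vector $\zeta=(\xi_n,\xi_{n+1})$ is Gaussian with a deterministic invertible covariance $\Gamma$, and $\Gamma^{-1}(\zeta-\E[\zeta|\mathcal G])=(S_n,S_{n+1})$.
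\end{lemma}

\begin{proof}
It suffices to take $m=1$. By \cite[Section 7.2]{ST}, $\rho(k)=\int_{-\pi}^\pi \ee^{ikt}f(t)\,dt$, where
\[
f(t)=c\,(1-\cos t)\sum_{j\in\mathbb Z}|t+2\pi j|^{-1-2H},\qquad c>0.
\]
The term $j=0$ gives $1/f(t)\le C|t|^{2H-1}$, so $1/f$ is integrable. For every finitely supported real sequence $(a_k)$, the Cauchy--Schwarz inequality yields
\[
a_n^2=\Big|\frac1{2\pi}\int_{-\pi}^\pi\sum_ka_k\ee^{i(k-n)t}dt\Big|^2\le\frac1{4\pi^2}\int_{-\pi}^{\pi}\frac{dt}{f(t)}\cdot\E\Big|\sum_ka_k\xi_k\Big|^2 .
\]
Hence the functionals $\sum_k a_k\xi_k\mapsto a_n$ are bounded uniformly in $n$, and the Riesz theorem gives (i).

Let $\beta_n=\|\xi_n-\mu_n\|_2$. Then $1=\E[S_n(\xi_n-\mu_n)]\le\beta_n\|S_n\|_2$. Both $S_n$ and $\xi_n-\mu_n$ are orthogonal to $\xi_0,\dots,\xi_{n-1}$, which proves (ii).

Finally, the residual $\zeta'=\zeta-\E[\zeta|\mathcal G]$ is Gaussian and independent of $\mathcal G$. Its cross-covariance with $(S_n,S_{n+1})$ is the identity, so its covariance $\Gamma$ is invertible. The vectors $\Gamma^{-1}\zeta'$ and $(S_n,S_{n+1})$ have the same covariance with every $\xi_k$, and are therefore equal.
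\end{proof}

For $K\ge0$ and $L>0$ define
\begin{equation}\label{Pi}
\Pi_n=\prod_{k=0}^{n-1}\big(K+L|\xi_k|\big),\qquad\Pi_0=1 .
\end{equation}

\begin{theorem}\label{thm:mom}
Let $r\ge1$. If $H>1/2$, then for all $K$ and $m$,
\begin{equation}\label{mom1}
\lim_{n\to\infty}n^{-h}\,\|\Pi_n\|_r^{1/n}=L\sqrt{rc_H/\ee}.
\end{equation}
If $H\le1/2$, then
\begin{equation}\label{mom2}
\frac L2\le\liminf_{n\to\infty}\|\Pi_n\|_r^{1/n}\le\limsup_{n\to\infty}\|\Pi_n\|_r^{1/n}\le K+L\big(\sqrt m+\sqrt{2r/\ee}\big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a general upper bound.} Take $a_0,\dots,a_{n-1}>0$ with $\prod_ka_k=1$, and put
\[
|a|_1=\sum_ka_k,\qquad G=\sum_ka_k|\xi_k|,\qquad V(a)=\sum_{j,k}a_ja_k|\rho(j-k)| .
\]
The variable $G$ is the supremum, over unit vectors $e_k\in\R^m$, of the centered Gaussian variables $\sum_k a_k\ip{e_k}{\xi_k}$, whose variances are at most $V(a)$. The Borell--TIS inequality \cite[Theorem 2.1.1]{AT} gives $P(G>\E G+t)\le \ee^{-t^2/(2V(a))}$ for $t>0$. Integrating and using Stirling's formula, we get
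\[
\|(G-\E G)^+\|_s\le\Big(\int_0^\infty st^{s-1}\ee^{-t^2/(2V(a))}dt\Big)^{1/s}=(1+o(1))\sqrt{sV(a)/\ee},\qquad s\to\infty,
\]
where $o(1)$ depends only on $s$. The arithmetic-geometric mean inequality gives $\Pi_n^{1/n}\le(K|a|_1+LG)/n$. Also $\E G\le\sqrt m\,|a|_1$. Taking $s=rn$, we obtain
\begin{equation}\label{upper}
\|\Pi_n\|_r^{1/n}=\|\Pi_n^{1/n}\|_{rn}\le(K+L\sqrt m)\frac{|a|_1}n+(1+o(1))\,L\sqrt{\frac{rV(a)}{\ee\,n}} .
\end{equation}

\emph{Step 2: the case $H\le1/2$.} Here $\rho(k)\le0$ for $k\ne0$, so $V(1,\dots,1)=2n-n^{2H}$. Thus (\ref{upper}) gives the upper bound in (\ref{mom2}). By Jensen's inequality, $\|\Pi_n\|_r^{1/n}\ge L\exp(\E\log|\xi_0^1|)$. The right side equals $L(2\ee^{\gamma_E})^{-1/2}>L/2$, where $\gamma_E$ is Euler's constant.

\emph{Step 3: the optimal scaling for $H>1/2$.} Put $\alpha=H(2H-1)$ and $\Sigma=(\rho(j-k))_{0\le j,k<n}$. Then
\begin{equation}\label{rholow}
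\Sigma_{jk}=\alpha\int_j^{j+1}\!\!\int_k^{k+1}|s-t|^{2H-2}\,ds\,dt\ge\alpha n^{2H-2}.
\end{equation}
Hence $V(a)=a^\top\Sigma a\ge\alpha n^{2H-2}|a|_1^2$, and $V$ attains its minimum $V_n\le n^{2H}$ under the constraint $\prod_k a_k=1$. From now on $a$ is a minimizer. The last bounds, the arithmetic-geometric mean inequality and the Lagrange multiplier rule give
\begin{equation}\label{scaling}
n\le|a|_1\le n/\sqrt\alpha,\qquad a_k(\Sigma a)_k=V_n/n\quad(0\le k<n).
\end{equation}
This variational approach to matrix scaling is due to Marshall and Olkin \cite{MO}.

We claim that $n^{-2H}V_n\to c_H$. Write $\mathcal E(\phi)=\alpha\int_0^1\int_0^1\phi(s)\phi(t)|s-t|^{2H-2}ds\,dt$. By (\ref{rholow}), $n^{-2H}V_n$ is the minimum of $\mathcal E(\phi)$ over positive $\phi$ that are constant on the intervals $[k/n,(k+1)/n)$ and satisfy $\int\log\phi=0$. So $n^{-2H}V_n\ge c_H$. Conversely, let $\phi=\ee^\psi$ with $\psi$ as in (\ref{cH}), and let $\phi_n$ be obtained by averaging $\phi$ over these intervals. Jensen's inequality gives $\int\log\phi_n\ge0$, so $n^{-2H}V_n\le\mathcal E(\phi_n)$. Since $\phi_n\to\phi$ boundedly and a.e., $\mathcal E(\phi_n)\to\mathcal E(\phi)$. This proves the claim. The upper bound in (\ref{mom1}) now follows from (\ref{upper}) and (\ref{scaling}).

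\emph{Step 4: the lower bound for $H>1/2$.} Let $Z=(\xi_0^1,\dots,\xi_{n-1}^1)$ and $g=\sqrt{rn/V_n}\,\Sigma a$. By (\ref{rholow}) and (\ref{scaling}),
\[
g^\top\Sigma^{-1}g=rn,\qquad\prod_kg_k=(rV_n/n)^{n/2},\qquad\min_kg_k\ge\alpha n^{h}.
\]
The cube $Q=[-\log n,\log n]^n$ satisfies $P(Z\notin Q)\le2n\ee^{-(\log n)^2/2}\to0$. Shifting the Gaussian density and using the symmetry of $Q$, we find for large $n$
\[
P(Z\in g+Q)=\ee^{-rn/2}\,\E\big[\mathbf 1_Q(Z)\cosh(g^\top\Sigma^{-1}Z)\big]\ge\tfrac12\ee^{-rn/2}.
\]
On this event $Z_k\ge(1-\alpha^{-1}n^{-h}\log n)g_k$ for all $k$. Consequently
\[
\|\Pi_n\|_r^{1/n}\ge(1-o(1))\,L\,\ee^{-1/2}\sqrt{rV_n/n},
\]
which completes the proof of (\ref{mom1}).
\end{proof}

We now consider the linear BS$\Delta$E
\begin{equation}\label{BSDE}
\left\{\begin{aligned}
&p_n+q_n\eta_n+N_{n+1}=\Lambda_{n+1},\\
&\Lambda_n=(\cA_n^0)^\top p_n+\sum_{i=1}^m(\cA_n^i)^\top\big(\mu_n^ip_n+\beta_nq_n^i\big)+f_n,\qquad n\ge0 .
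\end{aligned}\right.
\end{equation}
Here $\cA^i_n\in\R^{d\times d}$ and $f_n\in\R^d$ are $\F_n$-measurable, and $q_n^i$ is the $i$th column of $q_n\in\R^{d\times m}$. A \emph{solution} is an adapted pair $(p,q)$ such that $\E_n[(1+|\xi_n|)|\Lambda_{n+1}|]<\infty$ a.s. and the remainder satisfies $\E_nN_{n+1}=0$, $\E_n[N_{n+1}\eta_n^\top]=0$. The last two conditions mean that
\begin{equation}\label{pq}
p_n=\E_n\Lambda_{n+1},\qquad q_n=\E_n[\Lambda_{n+1}\eta_n^\top].
\end{equation}

\begin{remark}
The adjoint pair of \cite{HL24} is also constructed by such conditional expectations, but the equation there is written without a remainder. The remainder is needed, since for example $\eta_0^2$ is not an affine function of $\eta_0$. It is included in \cite{CZ,HL26}.
\end{remark}

Put $\cA_n=\cA_n^0+\sum_i\cA_n^i\xi_n^i$ and $\Psi_{n,j}=\cA_{j-1}\cdots\cA_n$, with $\Psi_{n,n}=I$. We assume:
\begin{enumerate}
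\item[(H2.1)] $|\cA_n|\le K+L|\xi_n|$ for all $n$, with constants $K\ge1$ and $L>0$.
\item[(H2.2)] $\sum_n\E[\Pi_n|f_n|]<\infty$.
\end{enumerate}

\begin{theorem}\label{thm:bsde}
Under (H2.1)--(H2.2), BS$\Delta$E (\ref{BSDE}) has a unique solution satisfying the transversality condition $\E[\Pi_n|\Lambda_n|]\to0$. It is given by (\ref{pq}) and
\begin{equation}\label{series}
\Lambda_n=\E_n\sum_{j\ge n}\Psi_{n,j}^\top f_j .
\end{equation}
\end{theorem}

\begin{proof}
Since $\xi_n=\mu_n+\beta_n\eta_n$, formula (\ref{pq}) identifies the solutions with the adapted processes $\Lambda$ that have the stated conditional integrability and satisfy
\begin{equation}\label{rec}
\Lambda_n=\E_n[\cA_n^\top\Lambda_{n+1}]+f_n .
\end{equation}
We have $\Pi_n\ge1$ and $\Pi_n|\Psi_{n,j}|\le\Pi_j$. So the series (\ref{series}) converges absolutely in $L^1$, and
\[
\E[\Pi_n|\Lambda_n|]\le\sum_{j\ge n}\E[\Pi_j|f_j|]\to0 .
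\]
This bound also gives the conditional integrability, and the tower property gives (\ref{rec}). If $\Lambda'$ is the difference of two solutions, then (\ref{rec}) shows that $\E[\Pi_n|\Lambda'_n|]$ is nondecreasing in $n$. If it tends to zero, then $\Lambda'=0$.
\end{proof}

Formula (\ref{series}) is the stochastic counterpart of the explicit adjoint of Aseev, Krastanov and Veliov \cite{AKV}.

\section{A maximum principle}

Consider problem (\ref{state})--(\ref{cost}) with an $\F_0$-measurable initial state in $\R^d$ and a nonempty control domain $U\subset\R^{d'}$. We make the following assumptions, with constants $K\ge1$, $L>0$ and $r\ge1$.
\begin{enumerate}
\item[(H3.1)] For each $n$, the functions $b,\sigma,l$, with values in $\R^d,\R^{d\times m},\R$, are $\F_n\otimes\mathcal B(\R^{d+d'})$-measurable and differentiable in $(x,u)$.
\item[(H3.2)] For all $n,x,x',u,u'$,
\begin{align*}
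|x+b(n,x,u)-x'-b(n,x',u')|&\le K|x-x'|+K|u-u'|,\\
|\sigma(n,x,u)-\sigma(n,x',u')|&\le L|x-x'|+K|u-u'|.
\end{align*}
\item[(H3.3)] $|l_x(n,x,u)|\le K(1+|x|+|u|)^{r-1}$ for all $n,x,u$.
\end{enumerate}
An adapted $U$-valued process $u$ determines its state $X$ recursively. We call $u$ \emph{admissible} if
\[
\E\sum_nw_n\big(|X_n|^r+|u_n|^r+|l(n,X_n,u_n)|\big)<\infty,
\]
and \emph{optimal} if it is admissible and minimizes $J$ among admissible controls. For an optimal pair $(X^*,u^*)$ we write $\phi^*(n)=\phi(n,X_n^*,u_n^*)$. Define
\begin{align*}
F_n(x,u,z)&=x+b(n,x,u)+\sigma(n,x,u)z,\\
\Ham(n,x,u,p,q)&=w_nl(n,x,u)+\ip{p}{F_n(x,u,\mu_n)}+\beta_n\ip{q}{\sigma(n,x,u)}.
\end{align*}
The adjoint equation is
\begin{equation}\label{adjoint}
p_n+q_n\eta_n+N_{n+1}=\Lambda_{n+1},\qquad\Lambda_n=\Ham_x(n,X_n^*,u_n^*,p_n,q_n),\qquad n\ge0 .
\end{equation}
This is (\ref{BSDE}) with $\cA_n=\partial_xF_n(X_n^*,u_n^*,\xi_n)$ and $f_n=w_nl_x^*(n)$. Note that (H3.2) implies (H2.1).

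The tangent cone $T_U(u)$ is the set of limits of $(\bar u_i-u)/t_i$, where $\bar u_i\in U$ and $t_i\downarrow0$. It contains $U-u$ when $U$ is convex. We say that \emph{the SMP holds} for $(X^*,u^*)$ if (\ref{adjoint}) has a solution such that, a.s. and for every $n$,
\begin{equation}\label{MP}
\ip{\Ham_u(n,X_n^*,u_n^*,p_n,q_n)}{v}\ge0\qquad\text{for all }v\in T_U(u_n^*).
\end{equation}

\begin{lemma}\label{lem:cone}
Fix $n$ and $\delta>0$. Let $\Delta(v)$, $|v|\le\delta$, be a random function which a.s. vanishes at $0$ and is differentiable there. Suppose that for each $\bar u\in U$ we have $\Delta(\bar u-u_n^*)\ge0$ a.s. on $\{|\bar u-u_n^*|\le\delta\}$. Then a.s. $\ip{\nabla\Delta(0)}{v}\ge0$ for all $v\in T_U(u_n^*)$.
\end{lemma}

\begin{proof}
Outside a single null set, the inequality holds for all $\bar u$ in a countable dense subset of $U$. The points $\bar u_i$ defining a tangent vector $v$ may be chosen in this subset. Then $0\le\Delta(\bar u_i-u_n^*)/t_i\to\ip{\nabla\Delta(0)}{v}$.
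\end{proof}

\begin{theorem}\label{thm:smp}
Assume (H3.1)--(H3.3) and
\begin{equation}\label{D}
\sum_nw_n\,\E\,\Pi_n^r<\infty .
\end{equation}
Then for every optimal pair, (\ref{adjoint}) has a unique solution with $\E[\Pi_n|\Lambda_n|]\to0$, and this solution satisfies (\ref{MP}).
\end{theorem}

\begin{proof}
Put $W_j=w_j(1+|X_j^*|+|u_j^*|+\Pi_j)^r$. Admissibility and (\ref{D}) give $\E\sum_jW_j<\infty$. By (H3.3), $\Pi_j|w_jl_x^*(j)|\le KW_j$, so Theorem \ref{thm:bsde} gives the first assertion.

Fix $n$. For $|v|\le1$, let $X^v$ be the state obtained by replacing $u_n^*$ with $u_n^*+v$ and keeping the other random variables $u_j^*$. By (H3.2),
\[
|X_{n+1}^v-X_{n+1}^*|\le K(1+|\xi_n|)|v|\le C|v|\Pi_{n+1}.
\]
Induction and the mean value theorem then give, for $j>n$ and with $C$ independent of $j$,
\begin{equation}\label{dom}
|X_j^v-X_j^*|\le C|v|\Pi_j,\qquad w_j|l(j,X_j^v,u_j^*)-l^*(j)|\le C|v|W_j .
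\end{equation}
Define
\[
\Delta(v)=w_n\big[l(n,X_n^*,u_n^*+v)-l^*(n)\big]+\E_n\sum_{j>n}w_j\big[l(j,X_j^v,u_j^*)-l^*(j)\big].
\]
By the chain rule, $v\mapsto X_j^v$ has derivative $\Psi_{n+1,j}\mathcal B_n$ at $0$, where $\mathcal B_n=\partial_uF_n(X_n^*,u_n^*,\xi_n)$. Since $\E_n\sum_jW_j<\infty$ a.s., dominated convergence shows that $\Delta$ is a.s. differentiable at $0$. By (\ref{series}) and (\ref{pq}),
\[
\nabla\Delta(0)=w_nl_u^*(n)+\E_n[\mathcal B_n^\top\Lambda_{n+1}]=\Ham_u(n,X_n^*,u_n^*,p_n,q_n).
\]

Let $\bar u\in U$ and $R>0$, and let $O\in\F_n$ be contained in $\{|\bar u-u_n^*|\le1,\ |l(n,X_n^*,\bar u)|\le R\}$. Replacing $u_n^*$ by $\bar u$ on $O$ gives an admissible control, by (\ref{dom}). Optimality yields $\E[\mathbf 1_O\Delta(\bar u-u_n^*)]\ge0$. Since $O$ and $R$ are arbitrary, Lemma \ref{lem:cone} applies and gives (\ref{MP}).
\end{proof}

\begin{remark}
To recover \cite[Theorem 2]{HL24}, take $r=2$, $w_n=\mathbf 1_{\{n\le N\}}$, $l(N,x,u)=\Phi(x)$ and $U$ convex. In the notation of that paper, $\mu_n=\sum_{k<n}c(n,k)\xi_k$ and $\beta_n=b(n,n)$. Our proof compares $u^*$ only with controls that differ from it at one time and by a bounded amount. It therefore applies equally to optimality within the class of $L^{2a}$ controls, $a>1$, used there.
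\end{remark}

Next we show that the discount condition cannot be essentially weakened. Halkin's classical examples \cite{Ha} show that transversality and normality can fail on an infinite horizon. In the following example no nontrivial multipliers exist at all.

\begin{theorem}\label{thm:fail}
Let $r\ge1$ and $L>0$, and suppose that
\begin{equation}\label{div}
\sum_{n>s}w_n\,\E\prod_{s<k<n}|L\xi_k^1|^r=\infty\qquad\text{for every integer }s\ge0 .
\end{equation}
Then there is a system with $d=2$, $U=[-1,1]$ and deterministic $C^\infty$ coefficients, satisfying (H3.1)--(H3.3) with this $L$ and $K=\max(2,r)$, which has the following properties.
\begin{enumerate}
\item[(i)] The derivatives of $b$ and $\sigma$ of each positive order are bounded uniformly in $n$. Every adapted $U$-valued control is admissible, and $J$ is bounded.
\item[(ii)] The control $u^*=0$ is optimal.
\item[(iii)] The only solution of (\ref{adjoint}) is $(p,q)=0$, and (\ref{MP}) fails at $n=0$.
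\end{enumerate}
Moreover, if $l$ is replaced in $\Ham$ by $\lambda_0l$ with a constant $\lambda_0\ge0$, then (\ref{adjoint}) and (\ref{MP}) force $(\lambda_0,p,q)=0$.
\end{theorem}

\begin{proof}
Let $\chi(y)=y^2/(1+y^2)$. Write $X=(Y,Z)$ and take $X_0=0$. For times $1\le n_1<n_2<\cdots$ and numbers $\varepsilon_j\in(0,1]$ chosen below, set
\[
(Y_{n+1},Z_{n+1})=
\begin{cases}
(\chi(u_0),\,0),&n=0,\\
(\chi(Y_n),\,\varepsilon_j\chi(Y_n)),&n=n_j,\\
(2\tanh Y_n,\,LZ_n\xi_n^1),&\text{otherwise}.
\end{cases}
\]
This system has the form (\ref{state}), satisfies (H3.2), and has the derivative bounds in (i). For $n\ge1$ we have $Y_n=y_n(|u_0|)$, where $y_n$ is a deterministic increasing function with values in $[0,2]$, positive on $(0,1]$.

From any positive starting point, the iterates of $2\tanh$ converge to a fixed point larger than $1$. So we can choose $n_1$ with $y_{n_1}(1/2)\ge1$. Given $n_j$, we use (\ref{div}) to choose $n_{j+1}$ so large that
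\[
y_{n_{j+1}}(2^{-j-1})\ge1,\qquad G_j:=\sum_{n_j<n\le n_{j+1}}w_n\,\E\prod_{n_j<k<n}|L\xi_k^1|^r\ge1 .
\]
Put $\varepsilon_j=(2^jG_j)^{-1/r}$. Then $Z_n=0$ for $n\le n_1$. Since $u_0$ is independent of the noise,
\begin{equation}\label{block}
\E_0\sum_{n_j<n\le n_{j+1}}w_n|Z_n|^r=2^{-j}\chi(Y_{n_j})^r .
\end{equation}
Define $\delta_j\in(0,1)$ by $\delta_j^r\sum_nw_n=2^{-j-r-1}$, and let
\[
l(n,y,z,u)=
\begin{cases}
2^{-r-3}u,&n=0,\\
0,&1\le n\le n_1,\\
(z^2+\delta_j^2)^{r/2}-\delta_j^r,&n_j<n\le n_{j+1}.
\end{cases}
\]
Then (H3.3) holds. The last expression lies between $(|z|^r-\delta_j^r)^+$ and $(1+|z|)^r$. Hence (\ref{block}) and the summability of the weights give the rest of (i).

On the event $\{2^{-j}\le|u_0|\le2^{1-j}\}$ we have $Y_{n_j}\ge1$, so $\chi(Y_{n_j})\ge1/2$. On this event, the conditional cost of the $j$th block is at least
\[
2^{-j-r}-2^{-j-r-1}\ge2^{-r-2}|u_0|.
\]
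All other blocks have nonnegative cost. Therefore $J(u)\ge2^{-r-3}\E|u_0|\ge0=J(0)$, which is (ii).

Along $u^*=0$ we have $X^*=0$ and $l_x^*=0$. Since $\chi'(0)=0$, we also have $\cA_{n_j}=0$ for every $j$. Thus every solution of (\ref{adjoint}) has $\Lambda_{n_j}=0$, and (\ref{rec}) gives $\Lambda_n=0$ for $n\le n_j$. Letting $j\to\infty$, we get $(p,q)=0$. The same argument applies with the factor $\lambda_0$. At $n=0$ we then have $\Ham_u=2^{-r-3}\lambda_0$, while $T_U(0)=\R$. So (\ref{MP}) holds only if $\lambda_0=0$.
\end{proof}

Combining these theorems gives the critical discount.

\begin{corollary}\label{cor:main}
Fix $H$, $m$, $r$ and weights as in (\ref{cost}), and let $\theta$ be given by (\ref{theta}). Consider systems satisfying (H3.1)--(H3.3).
\begin{enumerate}
\item[(a)] Let $H>1/2$ and fix $L$. If $\theta L\sqrt{rc_H/\ee}<1$, then the SMP holds for every optimal pair of every system, whatever the value of $K$. If $\theta L\sqrt{rc_H/\ee}>1$, then it fails for some system.
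\item[(b)] Let $H\le1/2$. The SMP holds for every optimal pair if $\theta\big(K+L\sqrt m+L\sqrt{2r/\ee}\big)<1$. If $\theta L>2$, then it fails for some system with constants $L$ and $K=\max(2,r)$.
\item[(c)] For every $H\in(0,1)$, the SMP holds for all optimal pairs of all systems, with arbitrary $K$ and $L$, if and only if $w_n^{1/n}=o(n^{-rh})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under the sufficient conditions in (a) and (b), Theorem \ref{thm:mom} and the root test give (\ref{D}), so Theorem \ref{thm:smp} applies.

By stationarity, the expectation in (\ref{div}) equals $\|\Pi_{n-s-1}\|_r^r$, where $\Pi$ is formed with $K=0$ and $m=1$. Fix $s$ and take the $(rn)$th root of the $n$th term in (\ref{div}). By Theorem \ref{thm:mom}, its upper limit is at least $\theta L\sqrt{rc_H/\ee}$ if $H>1/2$, and at least $\theta L/2$ if $H\le1/2$. When this number exceeds $1$, the series diverges and Theorem \ref{thm:fail} applies.

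The condition in (c) says that $\theta=0$. Its sufficiency follows from (a) and (b). If $\theta>0$, then (a) or (b) gives a counterexample for large $L$.
\end{proof}

In particular, for $w_n=\varrho^n$ and $H>1/2$ we have $\theta=\infty$. The SMP then fails for some system, however small $\varrho>0$ and $L>0$ are.

\section{A maximum principle for non-degenerate systems}

In Theorem \ref{thm:fail}, the noise coefficient vanishes along the optimal pair. We now show that non-degeneracy makes condition (\ref{D}) unnecessary. Let $(X^*,u^*)$ be an optimal pair. In addition to (H3.1)--(H3.3), we assume:
\begin{enumerate}
\item[(H4.1)] The functions $b,\sigma,l$ are deterministic, and there is $\nu>0$ such that $\sigma^*(n)\sigma^*(n)^\top\ge\nu^2I$ a.s. for all $n$.
\item[(H4.2)] The variable $W=\sum_nw_n\big(1+|X_n^*|^r+|u_n^*|^r+|l^*(n)|\big)$ belongs to $L^a$ for some $a>1$.
\end{enumerate}
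Admissibility is the same condition on $W$ with $a=1$.

We shall cancel a perturbation of the state by changing the noise, at the price of a likelihood ratio. This idea is familiar from Bismut's approach to the Malliavin calculus \cite{Bi81} and from gradient estimation \cite{Gl}. Lemma \ref{lem:noise}(iii) allows us to change two values of the noise while keeping all later values fixed. For a random $C^1$ vector field $g$ on $\R^m$, put
\[
\dd_j(g)=\ip{S_j}{g(\xi_j)}-\operatorname{div}g(\xi_j).
\]

\begin{lemma}\label{lem:cov}
Fix $n$ and $1\le s<\infty$. For $j=n,n+1$, let $\gamma_j^v$ be $\F_j$-measurable random $C^1$ vector fields on $\R^m$, jointly measurable with a small Euclidean parameter $v$, such that
\begin{equation}\label{gamma}
|\gamma_j^v(z)|\le C|v|(1+|z|),\qquad|\partial_z\gamma_j^v(z)|\le C|v| .
\end{equation}
Let $T^v:\Omega\to\Omega$ replace $\xi_j(\omega)$ by $\xi_j(\omega)+\gamma_j^v(\omega,\xi_j(\omega))$ for $j=n,n+1$, and fix all other coordinates. There are $\delta>0$, $\bar D\in L^s$ and positive random variables $D^v$ such that, for $|v|\le\delta$:
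\begin{enumerate}
\item[(i)] $T^v$ is bijective, and $Y\circ(T^v)^{-1}$ is adapted whenever the process $Y$ is adapted;
\item[(ii)] $\E_n\Phi=\E_n[(\Phi\circ T^v)D^v]$ for every measurable $\Phi\ge0$;
\item[(iii)] almost surely, $|D^v-1|\le|v|\bar D$ for all $v$, and $D^v=1-\dd_n(\gamma_n^v)-\dd_{n+1}(\gamma_{n+1}^v)+O(|v|^2)$ as $v\to0$.
\end{enumerate}
Assertions (i) and (ii) also hold for $\F_n$-measurable $v$ with $|v|\le\delta$.
\end{lemma}

\begin{proof}
If $C\delta\le1/2$, each map $z\mapsto z+\gamma_j^v(z)$ is a $C^1$ diffeomorphism of $\R^m$. Its inverse is a limit of Picard iterates, and hence is measurable in the parameters. We invert $T^v$ by recovering first coordinate $n$ and then coordinate $n+1$. Neither step uses a later coordinate, which gives (i).

Use the notation of Lemma \ref{lem:noise}(iii), and write $S=(S_n,S_{n+1})$ and $\gamma=(\gamma_n^v(\xi_n),\gamma_{n+1}^v(\xi_{n+1}))$. Express $\E[\Phi|\mathcal G]$ as an iterated integral against the conditional density of $\zeta$. Change variables first in the outer integral (coordinate $n$), and then in the inner one (coordinate $n+1$). This requires no regularity of $\gamma^v_{n+1}$ in $\xi_n$. We get $\E[\Phi|\mathcal G]=\E[(\Phi\circ T^v)D^v|\mathcal G]$, where
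\[
D^v=\exp\Big(-\ip{S}{\gamma}-\frac12\ip{\Gamma^{-1}\gamma}{\gamma}\Big)\prod_{j=n}^{n+1}\det\big(I+\partial_z\gamma_j^v(\xi_j)\big).
\]
Since $\F_n\subset\mathcal G$, this proves (ii), also for $\F_n$-measurable $v$.

The expansion in (iii) follows from this formula and (\ref{gamma}). With $\Xi=1+|S|^2+|\zeta|^2$ we have $|\log D^v|\le C|v|\Xi$. We may therefore take $\bar D=C\Xi\ee^{C\delta\Xi}$. It belongs to $L^s$ for small $\delta$, because $(S,\zeta)$ is Gaussian.
\end{proof}

For a matrix $\sigma$ of rank $d$, let $\sigma^+=\sigma^\top(\sigma\sigma^\top)^{-1}$ be its right inverse. Let $\cC_n=\sum_{j>n}w_jl^*(j)$ be the remaining cost.

\begin{theorem}\label{thm:ell}
Let $H\in(0,1)$ and let the weights be as in (\ref{cost}). Under (H3.1)--(H3.3) and (H4.1)--(H4.2), the pair
\begin{equation}\label{LR}
p_n=(\sigma^*(n)^+)^\top\,\E_n[\cC_nS_n],\qquad q_n=(\sigma^*(n)^+)^\top\,\E_n\big[\cC_n(S_n\eta_n^\top-\beta_n^{-1}I)\big]
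\end{equation}
solves (\ref{adjoint}) and satisfies (\ref{MP}). Moreover,
\begin{equation}\label{LRbound}
|p_n|+|q_n|\le C\nu^{-1}\big(\E_n|\cC_n|^a\big)^{1/a},
\end{equation}
where $C$ depends only on $H,m,a$. In particular $(p_n,q_n)\to0$ in $L^a$.
\end{theorem}

\begin{proof}
H\"older's inequality and Lemma \ref{lem:noise}(i)--(ii) give (\ref{LRbound}). Since $|\cC_n|\le W$ and $\cC_n\to0$ a.s., the convergence follows.

\emph{Step 1: preliminary identities.} Let $\cC=\sum_jw_jl^*(j)$. By Lemma \ref{lem:noise}(ii), we may replace $\cC_n$ by $\cC$ in (\ref{LR}). For $\F_j$-measurable $c\in\R^d$ and $M\in\R^{d\times m}$, put $g_j^{c,M}(z)=\sigma^*(j)^+(c+Mz)$. Inserting $\xi_j=\mu_j+\beta_j\eta_j$, we get
\begin{equation}\label{key}
\E_j\big[\cC\,\dd_j(g_j^{c,M})\big]=\ip{p_j}{c+M\mu_j}+\beta_j\ip{q_j}{M}.
\end{equation}

If $L|y|+K|v|\le\nu/2$, then $\sigma(j,X_j^*+y,u_j^*+v)$ has rank $d$, and its right inverse has norm at most $2/\nu$. Define the affine field
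\[
\kappa_j^{y,v}(z)=-\sigma(j,X_j^*+y,u_j^*+v)^+\big[F_j(X_j^*+y,u_j^*+v,z)-F_j(X_j^*,u_j^*,z)\big].
\]
We set it equal to zero on the null set where the bound in (H4.1) fails at time $j$. By construction,
\begin{equation}\label{cancel}
F_j\big(X_j^*+y,\,u_j^*+v,\,\xi_j+\kappa_j^{y,v}(\xi_j)\big)=X_{j+1}^*\qquad\text{a.s.}
\end{equation}
By (H3.2), both coefficients of $\kappa_j^{y,v}$ are bounded by $C(|y|+|v|)$. By differentiability, a.s. and coefficientwise,
\begin{equation}\label{lin}
\kappa_j^{y,v}=-g_j^{c,M}+o(|y|+|v|),\qquad c=y+b_x^*(j)y+b_u^*(j)v,\quad M=\sigma_x^*(j)y+\sigma_u^*(j)v .
\end{equation}

We shall apply Lemma \ref{lem:cov} with $s=a/(a-1)$, so that $W(1+\bar D)$ is integrable. Given an adapted $U$-valued process $\tilde u$, the control $u=\tilde u\circ(T^v)^{-1}$ is adapted. Let $X$ be its state and put $\tilde X=X\circ T^v$. Since the coefficients are deterministic,
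\[
\tilde X_{j+1}=F_j(\tilde X_j,\tilde u_j,\xi_j\circ T^v),\qquad\tilde X_0=X_0 .
\]
For deterministic $\phi\ge0$, Lemma \ref{lem:cov}(ii) gives
\begin{equation}\label{transfer}
\E\sum_jw_j\phi(j,X_j,u_j)=\E\Big[D^v\sum_jw_j\phi(j,\tilde X_j,\tilde u_j)\Big].
\end{equation}
This formula can be used to check admissibility of $u$. If $u$ is admissible, it also holds for $\phi=l$.

\emph{Step 2: the variational inequality.} Fix $n$. Take $\gamma_n^v=\kappa_n^{0,v}$ and $\gamma_{n+1}^v=0$, and define
\[
\Delta(v)=w_n\big[l(n,X_n^*,u_n^*+v)-l^*(n)\big]+\E_n[\cC(D^v-1)],\qquad|v|\le\delta .
\]
By Lemma \ref{lem:cov}(iii), (\ref{lin}) and dominated convergence, $\Delta$ is a.s. differentiable at $0$. By (\ref{key}), $\nabla\Delta(0)=\Ham_u(n,X_n^*,u_n^*,p_n,q_n)$.

Let $\bar u\in U$ and $R>0$, and let $O\in\F_n$ be contained in $\{|\bar u-u_n^*|\le\delta,\ |l(n,X_n^*,\bar u)|\le R\}$. Take $v=\mathbf 1_O(\bar u-u_n^*)$, $\tilde u_n=u_n^*+v$, and $\tilde u_j=u_j^*$ for $j\ne n$. By (\ref{cancel}), $\tilde X=X^*$ at all times. Hence (\ref{transfer}) shows that $u$ is admissible. Since $\E_nD^v=1$, it also gives
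\[
0\le J(u)-J(u^*)=\E[\mathbf 1_O\Delta(\bar u-u_n^*)].
\]
Lemma \ref{lem:cone} now yields (\ref{MP}).

\emph{Step 3: the adjoint equation.} Let $g$ be an $\F_n$-measurable $C^1$ field such that $g$, $\partial_zg$ and $\sigma^*(n)g$ are bounded by a constant. Put $y=\sigma^*(n)g(\xi_n)$. For small real $t$ take
\[
\gamma_n^t=tg,\qquad\gamma_{n+1}^t=\kappa_{n+1}^{ty,0},\qquad\tilde u=u^* .
\]
These fields satisfy (\ref{gamma}). We have $\tilde X_{n+1}=X_{n+1}^*+ty$, and (\ref{cancel}) gives $\tilde X_j=X_j^*$ for all $j\ne n+1$. By (H3.3), the quantity
\[
\ell_t=w_{n+1}\big[l(n+1,X_{n+1}^*+ty,u_{n+1}^*)-l^*(n+1)\big]
\]
satisfies $|\ell_t|\le C|t|W$. By (\ref{transfer}), the control $u^t=u^*\circ(T^t)^{-1}$ is admissible for both signs of $t$, and $J(u^t)=\E[D^t(\cC+\ell_t)]$.

This function of $t$ has a minimum at $0$. The difference quotients of the integrand are dominated by $CW(1+\bar D)$. Differentiating with Lemma \ref{lem:cov}(iii) and (\ref{lin}), we get
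\[
0=\E\big[w_{n+1}\ip{l_x^*(n+1)}{y}\big]-\E[\cC\,\dd_n(g)]+\E\big[\cC\,\dd_{n+1}(g_{n+1}^{c,M})\big],
\]
where $c=y+b_x^*(n+1)y$ and $M=\sigma_x^*(n+1)y$. Define $\Lambda_{n+1}=\Ham_x(n+1,X_{n+1}^*,u_{n+1}^*,p_{n+1},q_{n+1})$. By (\ref{key}), the last identity reads
\begin{equation}\label{weak}
\E\ip{\Lambda_{n+1}}{\sigma^*(n)g(\xi_n)}=\E[\cC\,\dd_n(g)].
\end{equation}
Moreover $|\Lambda_{n+1}|\le CW+C(1+|\mu_{n+1}|)(|p_{n+1}|+|q_{n+1}|)$, so $\Lambda_{n+1}\in L^{a'}$ for $1<a'<a$.

Now let $c$ and $M$ be arbitrary bounded $\F_n$-measurable variables. Choose $\psi\in C_c^\infty(\R^m)$ equal to $1$ near $0$, and apply (\ref{weak}) to $g(z)=\psi(z/R)g_n^{c,M}(z)$. This field is allowed, since $\sigma^*(n)g(z)=\psi(z/R)(c+Mz)$. Uniformly in $R\ge1$ we have $|g(z)|\le C(1+|z|)$ and $|\partial_zg|\le C$. Letting $R\to\infty$ and using (\ref{key}), we obtain
\[
\E\ip{\Lambda_{n+1}}{c+M\xi_n}=\E\big[\ip{p_n}{c+M\mu_n}+\beta_n\ip{q_n}{M}\big].
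\]
Taking $M=0$ gives $p_n=\E_n\Lambda_{n+1}$. Taking $c=0$ then gives $q_n=\E_n[\Lambda_{n+1}\eta_n^\top]$. Thus $(p,q)$ solves (\ref{adjoint}).
\end{proof}

\begin{corollary}
Assume (H3.1)--(H3.3) with deterministic coefficients and $\sigma\sigma^\top\ge\nu^2I$, $\nu>0$. Suppose that $X_0$, $U$, $b$, $\sigma$ and $l(n,0,u)$, $u\in U$, are uniformly bounded. If $\sum_nn^rw_n<\infty$, then the SMP holds for every optimal pair and every $H\in(0,1)$. This covers $w_n=\varrho^n$ for every $\varrho\in(0,1)$.
\end{corollary}

\begin{proof}
We have $\|X_n^*\|_{2r}\le C(1+n)$ and $|l^*(n)|\le C(1+|X_n^*|)^r$. Hence $\|W\|_2\le C\sum_nw_n(1+n)^r<\infty$, and Theorem \ref{thm:ell} applies.
\end{proof}

\section{Application to linear quadratic control}

Let $d=m=1$ and $U=\R$. Consider the state equation
\begin{equation}\label{LQ1}
X_{n+1}=X_n+A_nX_n+B_nu_n+(C_nX_n+D_nu_n)\xi_n,\qquad X_0=x\in\R,
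\end{equation}
with the cost
\begin{equation}\label{LQ2}
J(u)=\frac12\,\E\sum_{n=0}^\infty w_n\big(Q_nX_n^2+R_nu_n^2\big).
\end{equation}
The coefficients are bounded deterministic sequences with $\inf_nQ_n>0$, $\inf_nR_n>0$ and $|C_n|\le L$. Then (H3.1)--(H3.3) hold with $r=2$ and a suitable $K$. We use the weights
\begin{equation}\label{LQw}
\begin{aligned}
w_n&=\varrho^n,&&0<\varrho<\big(K+L+2L/\sqrt{\ee}\big)^{-2},&&\text{if }H\le1/2,\\
w_n&=\frac{\varrho^n}{(n!)^{2H-1}},&&0<\varrho<\varrho_c:=\frac{\ee^{2-2H}}{2c_HL^2},&&\text{if }H>1/2 .
\end{aligned}
\end{equation}
The adjoint equation (\ref{adjoint}) becomes
\begin{equation}\label{LQadj}
p_n+q_n\eta_n+N_{n+1}=\Lambda_{n+1},\qquad\Lambda_n=(1+A_n+C_n\mu_n)p_n+\beta_nC_nq_n+w_nQ_nX_n^* .
\end{equation}

\begin{theorem}
With the weights (\ref{LQw}), problem (\ref{LQ1})--(\ref{LQ2}) has a unique optimal control. It satisfies
\[
u_n^*=-(w_nR_n)^{-1}\big[(B_n+D_n\mu_n)p_n+\beta_nD_nq_n\big],
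\]
where $(p,q)$ is the unique solution of (\ref{LQadj}) with $\E[\Pi_n|\Lambda_n|]\to0$. For $H>1/2$, the constant $\varrho_c$ cannot be increased for this class of problems.
\end{theorem}

\begin{proof}
We have $\theta=\sqrt\varrho$ if $H\le1/2$. If $H>1/2$, Stirling's formula gives $\theta=\sqrt\varrho\,\ee^{H-1/2}$, so that $\theta L\sqrt{2c_H/\ee}=\sqrt{\varrho/\varrho_c}$. In both cases Theorem \ref{thm:mom} gives (\ref{D}). The control $u=0$ is then admissible, because its state satisfies $|X_n|\le|x|\Pi_n$.

Consider the Hilbert space of adapted pairs $(X,u)$ whose squared norm is the right side of (\ref{LQ2}). The admissible pairs form a nonempty affine subspace. It is closed, since a convergent sequence has a subsequence converging a.s. at every time, and (\ref{LQ1}) passes to the limit. This subspace therefore has a unique element of least norm, which is the optimal pair. Theorem \ref{thm:smp} with $T_U(u_n^*)=\R$ gives the formula for $u_n^*$.

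Finally, let $H>1/2$ and $\varrho>\varrho_c$. Take $x=1$, $A_n=-1$, $B_n=D_n=0$ and $C_n=L$. Then $X_n=\prod_{k<n}L\xi_k$, and (\ref{mom1}) gives $(w_n\E X_n^2)^{1/n}\to\varrho/\varrho_c>1$. So every control has infinite cost.
\end{proof}

\end{document}
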